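# A short proof that testing necessary efficiency in interval multiobjective linear programming is co-NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a multiobjective linear program whose objective coefficients range over intervals. A feasible point is necessarily efficient if no choice of the coefficients makes it dominated. Hladík proved that, for rational data, testing this property is co-NP-complete in two cases: for one objective, and for a non-degenerate basic solution when the number of objectives is part of the input. We derive both hardness results directly from 3-SAT by one elementary estimate, with no perturbation argument and no auxiliary hard problem. All numbers in the constructed instances but one are $0$ or $\pm1$, and the hardness holds in the strong sense. The same construction shows that deciding the existence of a necessarily efficient point is co-NP-hard, even for one objective and a bounded feasible set.

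**Keywords:** *Multiobjective linear programming, interval matrix, necessary efficiency, co-NP-completeness, satisfiability.*

## 1 Introduction

The costs and profits in a linear model are often known only up to lower and upper bounds. One would then like to have a solution that stays efficient whatever the true values are. Such a solution is called necessarily efficient.

An enumerative test of necessary efficiency in interval multiobjective linear programming (MOLP) goes back to Bitran [1], and the area is surveyed by Oliveira & Antunes [10]. The complexity of the test was determined by Hladík [6]; see also the journal article [7]. He showed that it is co-NP-complete for one objective, co-NP-complete for non-degenerate basic solutions, and polynomial when both restrictions are imposed together.

The only hardness proof known to us is the one in [6]. It starts from the NP-completeness of deciding whether $|Mx|\le e,\ e^T|x|>1$ is solvable. This is obtained by modifying the proof of [2, Theorem 2.3], which rests on the hardness of computing a matrix norm, and that in turn on the maximum cut problem [11]. The system is then homogenized and normalized. In the non-degenerate case a strict inequality must also be replaced by a weak one, which requires a perturbation $\varepsilon$ and a polynomial bound on its size.

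We replace this chain by a direct reduction from 3-SAT. The point is that a false clause lowers the $1$-norm available in the cube $[-1,1]^k$ from $k$ to $k-2$. With the threshold placed at $k-1$, strict and weak inequalities give the same answer, so one lemma yields both theorems. The only complexity results we use are the NP-completeness of 3-SAT and, for membership in co-NP, the polynomial solvability of linear programming.

Several ingredients are borrowed. From [6] we keep the shape of the interval objective and the device of turning constraints into objectives. Writing clauses as linear inequalities is standard since Karp [8]. Detecting $\pm1$ vectors by maximizing a norm over a part of the cube is an idea used by Freund & Orlin [3] and by Mangasarian & Shiau [9].

Section 2 gives the definitions. Section 3 recalls, with proofs, membership in co-NP and the polynomial case. The new hardness proof is in Section 4.

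We write $e$ for the all-ones vector and $F_{i\bullet}$ for row $i$ of a matrix $F$. Inequalities, absolute values and signs are taken entrywise, with $\operatorname{sgn}(0):=1$. The notation $u\gneqq v$ means $u\ge v$ and $u\ne v$.

## 2 Preliminaries

Let $\mathcal M:=\{x\in\mathbb R^n\mid Ax\le b\}$, and let

$$\boldsymbol C:=\{C\in\mathbb R^{s\times n}\mid \underline C\le C\le\overline C\}$$

be an interval matrix with midpoint $C^c:=\frac12(\overline C+\underline C)$ and radius $C^\Delta:=\frac12(\overline C-\underline C)$. The interval MOLP problem is the family

$$\max_{x\in\mathcal M}\ Cx,\qquad C\in\boldsymbol C. \tag{1}$$

A point $x\in\mathcal M$ *dominates* $x^*\in\mathcal M$ for $C$ if $Cx\gneqq Cx^*$. We call $x^*$ *necessarily efficient* if it is dominated for no $C\in\boldsymbol C$. For $s=1$ this means that $x^*$ is optimal for every $C\in\boldsymbol C$. The point $x^*$ is a *non-degenerate basic solution* if exactly $n$ constraints are active at it and the corresponding rows of $A$ form a nonsingular matrix $A_B$.

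In the problem of *testing necessary efficiency*, the input consists of rational $A,b,\underline C,\overline C$ and a rational $x^*\in\mathcal M$.

An instance of 3-SAT is a conjunction $\varphi$ of clauses in $k\ge3$ Boolean variables, each clause being a disjunction of three literals on three distinct variables. Deciding whether $\varphi$ is satisfiable is NP-complete [4].

## 3 Necessary efficiency

Both facts in this section are known from [6]. The first uses the choice of signs from Gerlach's theorem [5].

**Lemma 1.** *Testing necessary efficiency belongs to co-NP.*

*Proof.* For $z\in\{\pm1\}^n$, let $C_z\in\boldsymbol C$ take its $j$-th column from $\overline C$ if $z_j=1$ and from $\underline C$ otherwise. If $x$ dominates $x^*$ for some $C\in\boldsymbol C$, then $z:=\operatorname{sgn}(x-x^*)$ gives

$$C_z(x-x^*)\ge C(x-x^*)\gneqq0 .$$

Hence $x^*$ fails to be necessarily efficient if and only if it is dominated for some $C_z$. The vector $z$ serves as a certificate. To verify it, check that the linear program

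$$\max\ e^TC_z(x-x^*)\quad\text{subject to}\quad Ax\le b,\ \ C_z(x-x^*)\ge0$$

is unbounded or has a positive optimal value. This takes polynomial time [12]. $\square$

**Proposition 1.** *For one objective and a non-degenerate basic solution, necessary efficiency can be tested in polynomial time.*

*Proof.* The feasible directions at $x^*$ are the vectors $-A_B^{-1}u$ with $u\ge0$, so $x^*$ is optimal for a row vector $C$ if and only if $CA_B^{-1}\ge0$. Minimizing each entry over $C\in\boldsymbol C$ gives the test $C^cA_B^{-1}-C^\Delta|A_B^{-1}|\ge0$. $\square$

## 4 Complexity

Let $\varphi$ be an instance of 3-SAT with $k$ variables and $p$ clauses. Define a $p\times k$ matrix $F$ by putting $F_{ij}:=1$ if clause $i$ contains variable $j$, $F_{ij}:=-1$ if it contains its negation, and $F_{ij}:=0$ otherwise. We identify truth assignments with vectors $z\in\{\pm1\}^k$, where $1$ means true. A literal of clause $i$ on variable $j$ is then true if $F_{ij}z_j=1$ and false if $F_{ij}z_j=-1$.

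In the variables $y\in\mathbb R^k$ and $t\in\mathbb R$, consider the system

$$te-y\ge0,\qquad te+y\ge0,\qquad te+Fy\ge0 \tag{2}$$

and the interval objective

$$f_c(y,t):=c^Ty-(k-1)t,\qquad c\in[-1,1]^k .$$

**Lemma 2.**

1. *If $\varphi$ is satisfiable, then $f_c(y,1)>0$ for some $c\in[-1,1]^k$ and some solution $(y,1)$ of (2).*
2. *If $\varphi$ is unsatisfiable, then $f_c(y,t)<0$ for every $c\in[-1,1]^k$ and every nonzero solution $(y,t)$ of (2).*

*Proof.* 1. Let $z$ be a satisfying assignment. Each clause has a true literal, so $F_{i\bullet}z\ge1-2=-1$ for all $i$. Thus $(z,1)$ solves (2), and $c:=z$ gives $f_c(z,1)=k-(k-1)=1$.

2\. By (2) we have $|y|\le te$, so a nonzero solution has $t>0$. The assignment $\operatorname{sgn}(y)$ makes some clause $i$ false. On the set $J$ of the three variables of this clause we have $F_{ij}y_j=-|y_j|$, whence

$$c^Ty\ \le\ \sum_{j\in J}|y_j|+\sum_{j\notin J}|y_j|\ =\ -F_{i\bullet}y+\sum_{j\notin J}|y_j|\ \le\ t+(k-3)t\ <\ (k-1)t. \qquad\square$$

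**Theorem 1** (Hladík [6, Theorem 4])**.** *Testing necessary efficiency is co-NP-complete for problems (1) with rational data and one objective.*

*Proof.* Membership is Lemma 1. For hardness, consider

$$\max\ f_c(y,t)\quad\text{subject to (2)}. \tag{3}$$

This instance is built from $\varphi$ in polynomial time. The origin is feasible and has value $0$. By Lemma 2, it is optimal for all $c\in[-1,1]^k$ if and only if $\varphi$ is unsatisfiable. $\square$

The origin is a degenerate vertex in (3). To remove the degeneracy, we move the surplus inequalities into the objectives.

**Theorem 2** (Hladík [6, Theorem 5])**.** *Testing necessary efficiency of a non-degenerate basic solution is co-NP-complete for problems (1) with rational data, the number of objectives being part of the input. This holds even if only one objective has interval coefficients.*

*Proof.* Membership is Lemma 1. For hardness, consider the problem with $1+k+p$ objectives

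$$\max\ \begin{pmatrix}f_c(y,t)\\ te+y\\ te+Fy\end{pmatrix}\quad\text{subject to}\quad te-y\ge0,\ \ t\ge0, \tag{4}$$

again built in polynomial time. It has $k+1$ variables and $k+1$ constraints, all active at the origin. The constraint matrix is triangular with nonzero diagonal, so the origin is a non-degenerate basic solution.

If $\varphi$ is satisfiable, then the point $(y,1)$ from part 1 of Lemma 2 is feasible and dominates the origin for the corresponding $c$. Conversely, a feasible point that dominates the origin for some $c$ is a nonzero solution of (2) with $f_c(y,t)\ge0$, so $\varphi$ is satisfiable by part 2. Hence the origin is necessarily efficient if and only if $\varphi$ is unsatisfiable. $\square$

**Remark 1.** Apart from the single coefficient $1-k$, all coefficients and interval endpoints in (3) and (4) are $0$ or $\pm1$. Both problems are therefore co-NP-complete in the strong sense.

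**Remark 2.** The instances in [6] have fewer objectives than variables. To meet this restriction too, add to (4) another $p+1$ non-negative variables that occur in no objective. This affects neither the non-degeneracy nor the necessary efficiency of the origin.

It is also shown in [6] that deciding the existence of a necessarily efficient point is hard. The feasible sets used there are cones, and the bounded case is posed as an open problem. Lemma 2 gives hardness in that case as well.

**Corollary 1.** *Deciding whether a problem (1) with rational data has a necessarily efficient point is co-NP-hard, even for one objective and a bounded feasible set.*

*Proof.* Add the constraint $t\le1$ to (3). The feasible set is then bounded, since $|y|\le te\le e$. For $c=0$ the origin is the only optimal solution, so no other point can be necessarily efficient. The point in part 1 of Lemma 2 remains feasible. Hence, as before, the origin is necessarily efficient if and only if $\varphi$ is unsatisfiable. $\square$

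## 5 Conclusion

Both of Hladík's hardness theorems follow from the estimate in Lemma 2. The same estimate gives hardness in the strong sense, and hardness of the existence problem on bounded polyhedra. The number of objectives in (4) grows with the formula, so this reduction does not address the question, raised in [6], of non-degenerate basic solutions with two objectives.
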